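# Patient-Diverse Batch Active Learning via Product Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch-mode active learning for histopathology has been formulated as submodular maximization under a partition matroid: a batch holds at most one image per patient, and its images are evaluated jointly. We ask how much is lost when each patient's image is chosen from single-image scores alone. Suppose that each of $q$ patients has $m$ images and contributes one per round. We propose to draw that image with probability proportional to the product of its past scores. With exact posterior scores, $T$ rounds of this rule collect at least a fraction $T/(T+m^{1/T})$ of the information in the best jointly chosen batch, under every prior. When patients are numerous, this worst-case fraction is optimal up to a factor that tends to 1 as $m$ grows, uniformly in $T$. Optimality holds among all learners that see the prior only through posterior marginals and $2^{o(q)}$ posterior samples per round. The optimal fraction therefore jumps from 0 to 1 at $\ln m/\ln\ln m$ rounds. The guarantee extends to smaller batches and, for monotone adaptive submodular objectives, to comparison with fully sequential policies.

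## 1 Introduction

Annotating histopathological images takes expert time, and images from one patient often repeat the same information. Zhu *et al.* [19] address both facts with a batch active learning algorithm, BGAL-PMC. It splits the pool into clusters based on patient identity and texture, and admits at most one image per cluster to a batch. It then fills the batch greedily, scoring each candidate jointly with the earlier choices on a sample of hypotheses.

This design raises two questions. 1) The algorithm fights redundancy twice, through the partition and through joint evaluation. Once the partition is in place, can each patient's image be chosen without looking at the other patients' candidates? Redundancy between patients would then be noticed only after the labels arrive. 2) Joint evaluation is carried out on sampled hypotheses, 300 of them in [19]. Does such a sample allow a better worst-case guarantee than single-image scores do?

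In this work we answer both questions. Our algorithm keeps a weight for each image and multiplies it by the image's current score after every round. Weight therefore moves to images that *remain* informative after other images have been labeled. With $m$ images per patient and one label per patient per round, $T$ rounds gain at least a fraction $T/(T+m^{1/T})$ of the information in the best diverse batch. For many patients we prove an asymptotically matching bound, including the leading constant, against every learner that works from posterior marginals and subexponentially many posterior samples. For the version-space objective of [19] with a uniform prior, we also obtain a logarithmic approximation of the optimal number of batches whenever that number is $\Omega(\log m)$.

**Related Work in Active Learning.** Sequential greedy selection is a $1/2$-approximation for monotone adaptive submodular objectives under a matroid constraint [8,9]. The batch algorithms of [3,13,19] condition on selected images whose labels are pending. So do the semi-adaptive policies of Esfandiari *et al.* [5], which reach $1-1/e-\varepsilon$ under a cardinality constraint in polylogarithmically many rounds. Our algorithm never conditions on a pending label. If $q$ agents choose greedily in a single round without seeing each other's choices, the ratio falls to $\Theta(1/q)$ [7,10].

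The closest algorithm is the stochastic batch acquisition of Kirsch *et al.* [14], which samples according to the *current* scores. They find empirically that it competes with joint methods, and ask when joint methods justify their cost. To our knowledge, the best guarantee attainable from single-image scores was not known. Estimating large entropies or joint probabilities needs exponentially many samples [11,16], but this alone does not limit how well a batch can be *selected*.

Several of our ingredients are borrowed. Multiplying weights by marginal values is the multiplicative algorithm of optimal design [17], and is related to Clarkson's reweighting [4]. Our normalization is the relative-entropy projection used in [15]. Charging marginal gains to the joint gain follows [6,18]. Lower bounds built from layers that are discovered one per round go back to [12] and to Balkanski and Singer [1], whose $\Omega(\log n/\log\log n)$ bound concerns rounds of value-oracle queries.

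## 2 Approach

### 2.1 Problem Definition

A finite pool $\mathcal U$ is partitioned into sets $\mathcal P_1,\dots,\mathcal P_q$, which we call patients. Each image $x$ has a binary label $Y_x$, and the labels have a joint prior. Fix $k\le q$. A batch is *diverse* if it has at most $k$ images and at most one from each patient. In each round the learner obtains the labels of one diverse batch. Our bounds depend on

$$m=\max\Big\{\max_i|\mathcal P_i|,\ |\mathcal U|/k\Big\}.\tag{1}$$

For $k=q$, this is the largest number of images of one patient.

Let $\mathcal S$ denote the observed image–label pairs, and let $f$ be an objective with $f(\varnothing)=0$. The *value* of a policy is $\mathbb E f(\mathcal S)$ when it stops. The *score* of an image is

$$\Delta_f(x\mid\mathcal S)=\mathbb E\big[f(\mathcal S\cup\{(x,Y_x)\})-f(\mathcal S)\mid\mathcal S\big].\tag{2}$$

We assume that scores are available exactly.

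### 2.2 Objectives and Benchmarks

For an integer $L\ge1$, a set of images has *budget $L$* if it contains at most $Lk$ images and at most $L$ from each patient. We treat two kinds of objectives.

- **Adaptive submodular.** Here $f$ is monotone, and $\Delta_f(x\mid\mathcal S)$ never increases as $\mathcal S$ grows. The benchmark $\mathrm{OPT}_L$ is the best value of a fully sequential adaptive policy whose labeled set always has budget $L$. This includes every policy that uses $L$ diverse batches.
- **Information gain.** The labels are conditionally independent given a parameter $\theta$ with finitely many values, and $f(\mathcal S)=H(\theta)-H(\theta\mid\mathcal S)$, in bits. The benchmark $\mathrm{OPT}_L$ is the maximum of $I(\theta;Y_D)$ over fixed sets $D$ of budget $L$. Scores may increase after an observation.

The objective of [19] is $f(\mathcal S)=|\mathcal H|-|\mathcal H(\mathcal S)|$, where $\mathcal H$ is a finite set of labelings and $\mathcal H(\mathcal S)$ contains those consistent with $\mathcal S$. Under the uniform prior it is adaptive submodular [9]. Its score is $2|\mathcal H(\mathcal S)|\,p_x(1-p_x)$, where $p_x$ is the posterior probability of a positive label.

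For information gain, we call the case where $\theta$ is the whole labeling *noise-free*. It covers every prior on labels, and its score is the binary entropy of $p_x$.

### 2.3 Sampling under the Partition Matroid Constraint

We maintain weights in the polytope

$$\mathcal K=\{w\in\mathbb R_{\ge0}^{\mathcal U}:\ w(\mathcal P_i)\le1\ \text{for all }i,\ \ w(\mathcal U)\le k\},$$

and include each image $x$ in the batch with probability $w(x)$.

Patients are selected by pivotal sampling. Given inclusion probabilities with an integer sum, it returns a set of exactly that size with those inclusion probabilities, and its membership indicators are negatively associated [2]. We round a fractional sum up by adding a dummy patient.

---

**Algorithm 1.** Product Sampling (one phase of $T$ rounds)

**Input:** patients $\mathcal P_1,\dots,\mathcal P_q$, batch size $k$, observations $\mathcal S_0$.
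**Output:** observations $\mathcal S_T$.

Set $w_0(x)=1/m$ for all $x$.
**for** $t=1$ **to** $T$ **do**

1. Draw a set $J$ of patients by pivotal sampling with probabilities $w_{t-1}(\mathcal P_i)$.
2. Independently for each $i\in J$, draw $x\in\mathcal P_i$ with probability proportional to $w_{t-1}(x)$. These images form $\mathcal B_t$.
3. Add the labels of $\mathcal B_t$ to $\mathcal S_{t-1}$ to obtain $\mathcal S_t$, and set $u_t(x)=\Delta_f(x\mid\mathcal S_t)$.
4. Set $a_i=\sum_{x\in\mathcal P_i}w_{t-1}(x)u_t(x)$. Let $\tau\ge0$ be the largest root of $\sum_i\min(a_i,\tau)=k\tau$.
5. For $x\in\mathcal P_i$, set $c_t(x)=\max(a_i,\tau)$ and $w_t(x)=w_{t-1}(x)u_t(x)/c_t(x)$, with $0/0=0$.

**end for**

---

When $k=q$, the normalizer $c_t(x)$ equals $a_i$. Each patient then independently draws its next image with probability

$$w_t(x)\ \propto\ u_1(x)\,u_2(x)\cdots u_t(x).\tag{3}$$

The update has no learning rate and does not depend on $T$ or $L$. A new phase keeps the labels and resets the weights.

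**Theorem 1.** *For either kind of objective in Section 2.2, every prior, and all positive integers $T,L,R$, the value of $R$ phases of Algorithm 1, started with no labels, is at least*

$$\Big[1-\Big(1+\frac{T}{L\,m^{1/T}}\Big)^{-R}\Big]\mathrm{OPT}_L.$$

*In particular, one phase has value at least $\dfrac{T}{T+L\,m^{1/T}}\,\mathrm{OPT}_L$.*

All proofs are in the supplemental material below. With equal budgets, $L=T$, one phase has ratio $1/(1+m^{1/T})$. Consider a pool of roughly the size used in [19], with 1000 images, $k=5$, $T=20$, and no cluster above 200 images. The ratio then exceeds $0.43$.

Longer runs do better. Take $m\ge2$, $T=\lceil\varepsilon^{-1}\ln m\rceil$, $L\ge T/\varepsilon$ and $R=\lfloor L/T\rfloor$. Then at most $L$ rounds achieve ratio $1-1/e-O(\varepsilon)$.

The guarantee in [19] concerns the number of batches needed to identify the target, and is logarithmic in $|\mathcal H|$. Single-image scores give the following counterpart.

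**Theorem 2.** *Let the prior be uniform on $\mathcal H$, let $f(\mathcal S)=|\mathcal H|-|\mathcal H(\mathcal S)|$, and let $m\ge2$. Let $C^*$ be the least expected number of diverse batches that identifies the target. Repeating Algorithm 1 with $T=\lceil\log_2m\rceil$ identifies the target in at most $(64C^*+8T)\lceil\log_2|\mathcal H|\rceil$ rounds in expectation.*

## 3 Worst-Case Comparison

**Settings:** Our comparison is analytical, and we report no experiments. We use noise-free information gain, with $k=q$ and exactly $m$ images per patient.

An *$N$-sample learner* is a randomized procedure with unlimited computation that is not told the prior. Before each round, it receives the exact posterior marginal of every label and $N$ independent labelings drawn from the posterior. Algorithm 1 is a 0-sample learner. BGAL-PMC with an exact sampler and $N$ hypotheses is an $N$-sample learner. Define

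$$\Gamma_{q,N}(m,T)=\sup_{\text{learners}}\ \inf_{\text{priors with }\mathrm{OPT}_1>0}\ \frac{\text{value after }T\text{ rounds}}{\mathrm{OPT}_1}.$$

**Results:** In this model, the ratio of Theorem 1 is asymptotically optimal at every horizon.

**Theorem 3.** *There is a function $\delta(m)$, tending to $0$ as $m\to\infty$, such that for all $m\ge2$, $T\ge1$ and $N=N(q)\le2^{o(q)}$,*

$$\frac{T}{T+m^{1/T}}\ \le\ \liminf_{q\to\infty}\Gamma_{q,N}(m,T)\ \le\ \limsup_{q\to\infty}\Gamma_{q,N}(m,T)\ \le\ (1+\delta(m))\frac{T}{T+m^{1/T}}.$$

Fix $\varepsilon\in(0,1)$ and let $m$ grow. If $T\le(1-\varepsilon)\ln m/\ln\ln m$, then $m^{1/T}/T\to\infty$, so every such learner can be held to a vanishing fraction of one good batch. If $T\ge(1+\varepsilon)\ln m/\ln\ln m$, then Algorithm 1 collects a fraction $1-o(1)$.

Two familiar baselines are exponentially slower.

- *Uniform sampling within patients.* Let each patient have one independent fair label and $m-1$ constant labels. The ratio is at most $T/m$.
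- *Top score within patients.* Let all patients hold copies of the same $m-1$ independent labels, whose entropies are distinct and exceed $1/2$. Give each patient one more independent label of entropy $1/2$. The first $m-1$ rounds gain at most $m-1$ bits, while $\mathrm{OPT}_1\ge q/2$.

**Table 1.** Worst-case number of rounds needed to gain $\mathrm{OPT}_1/2$, with $q\to\infty$ and then $m\to\infty$.

| Method | Rounds |
|---|---|
| Top score within patients | at least $m$ |
| Uniform sampling within patients | at least $m/2$ |
| Any $2^{o(q)}$-sample learner | at least $(1-o(1))\ln m/\ln\ln m$ |
| Product Sampling | $(1+o(1))\ln m/\ln\ln m$ |
| Greedy with exact joint entropies [6] | $1$ |

The last row shows that access to the prior matters. Theorem 3 does not cover learners that know the prior or can condition on hypothetical labels. It is also a worst case over all priors, and we make no optimality claim for low-dimensional hyperplanes.

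## 4 Conclusion

We showed that diverse batches can be chosen from single-image scores with a guarantee against jointly optimized selection. For worst-case information gain with many patients, multiplying past scores is asymptotically optimal, and subexponentially many sampled hypotheses do not improve the leading constant. It remains open whether the geometry of hyperplanes permits fewer rounds, and how the rule behaves with the approximate posteriors used on real tissue images.

## References

1. Balkanski, E., Singer, Y.: The adaptive complexity of maximizing a submodular function. In: Proc. STOC (2018)
2. Brändén, P., Jonasson, J.: Negative dependence in sampling. Scandinavian Journal of Statistics 39(4) (2012)
3. Chen, Y., Krause, A.: Near-optimal batch mode active learning and adaptive submodular optimization. In: Proc. ICML (2013)
4. Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. JACM 42(2) (1995)
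5. Esfandiari, H., Karbasi, A., Mirrokni, V.: Adaptivity in adaptive submodularity. In: Proc. COLT (2021)
6. Fisher, M.L., Nemhauser, G.L., Wolsey, L.A.: An analysis of approximations for maximizing submodular set functions II. In: Polyhedral Combinatorics (1978)
7. Gharesifard, B., Smith, S.L.: Distributed submodular maximization with limited information. arXiv:1706.04082 (2017)
8. Golovin, D., Krause, A.: Adaptive submodular optimization under matroid constraints. arXiv:1101.4450 (2011)
9. Golovin, D., Krause, A.: Adaptive submodularity: Theory and applications in active learning and stochastic optimization. JAIR 42 (2011)
10. Grimsman, D., Ali, M.S., Hespanha, J.P., Marden, J.R.: The impact of information in greedy submodular maximization. arXiv:1807.10639 (2018)
11. Hu, K., Mussmann, S.: Batch Bayesian active learning with partial batch label sampling. arXiv:2510.09877 (2025)
12. Karp, R.M., Upfal, E., Wigderson, A.: The complexity of parallel search. JCSS 36(2) (1988)
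13. Kirsch, A., van Amersfoort, J., Gal, Y.: BatchBALD: Efficient and diverse batch acquisition for deep Bayesian active learning. In: Proc. NeurIPS (2019)
14. Kirsch, A., Farquhar, S., Atighehchian, P., Jesson, A., Branchaud-Charron, F., Gal, Y.: Stochastic batch acquisition: A simple baseline for deep active learning. TMLR (2023)
15. Koolen, W.M., Warmuth, M.K., Kivinen, J.: Hedging structured concepts. In: Proc. COLT (2010)
16. McAllester, D., Stratos, K.: Formal limitations on the measurement of mutual information. In: Proc. AISTATS (2020)
17. Silvey, S.D., Titterington, D.M., Torsney, B.: An algorithm for optimal designs on a finite design space. Communications in Statistics, Theory and Methods 7(14) (1978)
18. Vetta, A.: Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In: Proc. FOCS (2002)
19. Zhu, Y., Zhang, S., Liu, W., Metaxas, D.N.: Scalable histopathological image analysis via active learning. In: Proc. MICCAI, Part III, LNCS 8675, pp. 369–376 (2014)

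## Supplemental Material

### A. Proof of Theorem 1

Consider one phase. Let $\mathcal F_t$ be the entire history after its round $t$, and put

$$G_t=\mathbb Ef(\mathcal S_t),\qquad \Phi_t=\sum_xw_{t-1}(x)u_t(x).$$

Batches depend only on observed labels and independent randomness. The posterior given $\mathcal F_t$ is therefore the prior conditioned on $\mathcal S_t$.

Let $g_{\mathcal S}(A)$ be the expected increase of $f$, given $\mathcal S$, from labeling a fixed set $A$. Write $g_{\mathcal S}(x\mid A)=g_{\mathcal S}(A\cup\{x\})-g_{\mathcal S}(A)$. This is the expected score of $x$ after $A$ is labeled.

The function $g_{\mathcal S}$ is monotone and submodular. For adaptive submodular $f$, this follows by averaging the defining inequality. For information gain, $g_{\mathcal S}(x\mid A)$ is zero if $x$ is already labeled or lies in $A$. Otherwise it equals $H(Y_x\mid Y_A,\mathcal S)-H(Y_x\mid\theta,\mathcal S)$, which is nonnegative and nonincreasing in $A$.

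**Lemma 1.** *On every run:*

1. *$w_t\in\mathcal K$ for all $t$.*
2. *$\sum_xp(x)c_t(x)\le\Phi_t$ for all $p\in\mathcal K$.*
3. *If $u_1(x),\dots,u_T(x)>0$, then $\sum_{t=1}^Tc_t(x)/u_t(x)\ge Tm^{-1/T}$.*

*Proof.* Eq. (1) gives $w_0\in\mathcal K$. If $\tau>0$, then $w_t(\mathcal P_i)=\min(a_i,\tau)/\tau\le1$, and these numbers sum to $k$. If $\tau=0$, fewer than $k$ of the $a_i$ are positive, since otherwise there would be a positive root. Those patients have weight 1 and the others have weight 0. This proves part 1.

For part 2,

$$\sum_ip(\mathcal P_i)\max(a_i,\tau)\le k\tau+\sum_i(a_i-\tau)_+=\sum_i\big[\min(a_i,\tau)+(a_i-\tau)_+\big]=\Phi_t.$$

For part 3, induction shows that all $w_t(x)$ and $c_t(x)$ are positive. Since

$$1\ge w_T(x)=\frac1m\prod_{t=1}^T\frac{u_t(x)}{c_t(x)},$$

the ratios $c_t(x)/u_t(x)$ have product at least $1/m$. The AM–GM inequality finishes the proof. ∎

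**Lemma 2.** $\mathbb E\Phi_t\le G_t-G_{t-1}$.

*Proof.* Condition on $\mathcal F_{t-1}$, and write $g=g_{\mathcal S_{t-1}}$, $w=w_{t-1}$ and $\mathcal B=\mathcal B_t$. We must show that $\sum_xw(x)\,\mathbb Eg(x\mid\mathcal B)\le\mathbb Eg(\mathcal B)$.

For each patient $j$ of positive weight, draw its image $X_j$ in advance, independently of $J$. Then $\mathcal B=\{X_j:j\in J\}$. Fix $x\in\mathcal P_i$ with $w(x)>0$. For sets $J'$ of other patients of positive weight, let

$$\psi(J')=\mathbb E\,g(x\mid\{X_j:j\in J'\}).$$

This function is nonincreasing. Negative association and then submodularity give

$$\begin{aligned}\mathbb E\big[\mathbf 1_{x\in\mathcal B}\,g(x\mid\mathcal B\setminus\{x\})\big]&=\frac{w(x)}{w(\mathcal P_i)}\,\mathbb E\big[\mathbf 1_{i\in J}\,\psi(J\setminus\{i\})\big]\\&\ge w(x)\,\mathbb E\psi(J\setminus\{i\})\ \ge\ w(x)\,\mathbb Eg(x\mid\mathcal B).\end{aligned}$$

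Sum over $x$ and use $\sum_{x\in\mathcal B}g(x\mid\mathcal B\setminus\{x\})\le g(\mathcal B)$. ∎

Put $\kappa=Lm^{1/T}/T$. We show that

$$\mathrm{OPT}_L-G_T\le\kappa\sum_{t=1}^T\mathbb E\Phi_t.\tag{4}$$

*Adaptive submodular objectives.* After the phase, run the benchmark policy from scratch, ignoring the existing labels. By monotonicity, the combined value is at least $\mathrm{OPT}_L$. Let $p(x)$ be the probability, given $\mathcal F_T$, that the benchmark labels $x$. Then $p/L\in\mathcal K$.

Whenever the benchmark labels $x$, the combined observations contain $\mathcal S_T$, so the conditional expected gain is at most $u_T(x)$. Hence

$$\mathrm{OPT}_L-G_T\le\mathbb E\sum_xp(x)u_T(x).$$

Since $u_T(x)\le u_t(x)$ for all $t$, Lemma 1(3) gives $Tm^{-1/T}u_T(x)\le\sum_tc_t(x)$. This also holds when $u_T(x)=0$. Applying Lemma 1(2) to $p/L$ proves Eq. (4).

*Information gain.* Scores can now increase, so we use a supermartingale in place of monotonicity. Order an optimal set $D$, and let $D_{<x}$ be the elements before $x$. For $x\in D$, define

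$$r_t(x)=g_{\mathcal S_t}(x\mid D_{<x}).$$

Submodularity gives $0\le r_t(x)\le u_t(x)$ and

$$\mathbb E[r_{t+1}(x)\mid\mathcal F_t,\mathcal B_{t+1}]=g_{\mathcal S_t}(x\mid D_{<x}\cup\mathcal B_{t+1})\le r_t(x).$$

Thus $r_t(x)$ is a nonnegative supermartingale. In particular, $r_T(x)>0$ almost surely implies that every $u_t(x)$ is positive.

Let $\lambda_t=c_t(x)/u_t(x)$ if $u_t(x)>0$, and $\lambda_t=0$ otherwise. This quantity is determined by $\mathcal F_t$. By Lemma 1(3),

$$Tm^{-1/T}\,\mathbb Er_T(x)\le\sum_t\mathbb E[\lambda_tr_T(x)]\le\sum_t\mathbb E[\lambda_tr_t(x)]\le\sum_t\mathbb Ec_t(x).$$

The chain rule gives

$$\mathrm{OPT}_L=I(\theta;Y_D)\le I(\theta;\mathcal F_T,Y_D)=G_T+\sum_{x\in D}\mathbb Er_T(x).$$

Applying Lemma 1(2) to $\mathbf 1_D/L$ proves Eq. (4).

In both cases, Lemma 2 now yields $\mathrm{OPT}_L-G_T\le\kappa(G_T-G_0)$. Equivalently,

$$\mathrm{OPT}_L-G_T\le\frac{\kappa}{1+\kappa}\,(\mathrm{OPT}_L-G_0).$$

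Iterating over $R$ phases from value 0 proves Theorem 1. ∎

### B. Proof of Theorem 2

For $V\subseteq\mathcal H$, let $C(V)$ be the optimal expected number of batches under the uniform prior on $V$. If $V\subseteq V_0$, running the optimal policy for $V_0$ on $V$ shows that

$$|V|\,C(V)\le|V_0|\,C(V_0).\tag{5}$$

Suppose a phase starts with version space $V$, where $|V|\ge2$. By Markov's inequality, the optimal policy for $V$ finishes within $L=\lfloor2C(V)\rfloor$ batches with probability at least $1/2$. Those batches therefore eliminate at least $(|V|-1)/2\ge|V|/4$ hypotheses in expectation. Apply Theorem 1 to the uniform prior on $V$, using $m^{1/T}\le2$. The phase eliminates in expectation at least

$$\frac{|V|}{4}\cdot\frac{T}{T+4C(V)}\tag{6}$$

hypotheses.

Fix $1\le i\le\lceil\log_2|\mathcal H|\rceil$, and consider the phases that start with $2^{i-1}<|V|\le2^i$. Condition on the history at the start of the first such phase, if there is one, and call its version space $V_0$. By Eq. (5), all these phases have $C(V)\le2C(V_0)$. By Eq. (6), each eliminates in conditional expectation at least $2^iT/(8T+64C(V_0))$ hypotheses. Together they eliminate at most $2^i$. They therefore use at most $8T+64C(V_0)$ rounds in expectation.

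Given that history, the target is uniform on $V_0$. So $C(V_0)$ is at most the conditional expected cost of the optimal policy for $\mathcal H$, run from scratch on this target. Averaging gives $\mathbb EC(V_0)\le C^*$, where we count 0 if no such phase occurs. Summing over $i$ proves the theorem. ∎

### C. Proof of Theorem 3

The first inequality is Theorem 1 with $L=R=1$. For the last inequality, put

$$\mu_d=\lfloor m^{1/d}\rfloor,\qquad\eta=\sum_{d=1}^{T-1}\frac1{\mu_d-1},\qquad\Lambda=(1-\eta)(\mu_T-1).$$

**Lemma 3.** *If $\mu_T\ge2$ and $\eta<1$, then $\limsup_{q\to\infty}\Gamma_{q,N}(m,T)\le T/(\Lambda+T-1)$.*

*Proof.* Throughout this proof $m$ and $T$ are fixed and $q\to\infty$. All estimates are uniform over learners. Set

$$b=\Big\lceil\frac q{\Lambda+T-1}\Big\rceil,\qquad\sigma=\big\lceil q^{2/3}+3\log_2(N+1)\big\rceil=o(q).$$

*Step 1: a random instance.* For each $d=1,\dots,T-1$, give $b$ patients *depth* $d$. Give the remaining $q_T=q-(T-1)b$ patients depth $T$. For large $q$ we have $0\le q_T\le\Lambda b$.

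In a patient of depth $d$, assign each image a *level* in $\{0,\dots,d\}$. For $1\le j\le d$, exactly $\mu_d^{\,d-j}$ images have level at least $j$. Choose this assignment uniformly at random, independently across patients. Exactly one image has level $d$, and we call it the patient's top image.

Labels lie in $\mathbb F_2$. Images of level $T$ have independent fair labels. Each level $j<T$ has an independent uniform *seed*

$$(z_j,s_j)\in\mathbb F_2^{\rho_j}\times\{0,1\}^\sigma,\qquad\text{where }\rho_0=2\sigma\text{ and }\rho_j=b+2\sigma\text{ for }j\ge1.$$

An image $x$ of level $j<T$ has label

$$Y_x=\langle v_x,z_j\rangle+\varphi_x(s_j).\tag{7}$$

The vectors $v_x\in\mathbb F_2^{\rho_j}$ and tables $\varphi_x:\{0,1\}^\sigma\to\mathbb F_2$ are uniform and independent. The levels, vectors and tables specify the instance. For a fixed instance, the random seeds and level-$T$ labels define the prior.

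*Step 2: reduction to counting.* For each $1\le d<T$, the vectors of the $b$ top images of depth $d$ are linearly independent with probability at least $1-2^{-2\sigma}$. If this holds for all $d$, the $q$ top images have independent fair labels. Thus $\mathrm{OPT}_1=q$ with probability $1-o(1)$.

Fix a learner. Let $Q_j$ be the set of level-$j$ images that it labels in rounds $1,\dots,j$. Thus $Q_0=\varnothing$, and $Q_T$ contains every level-$T$ image it labels.

The seeds have $(T-1)b+3T\sigma$ bits in total, so the prior entropy is at most $(T-1)b+3T\sigma+q_T$. The final posterior entropy is at least $q_T-|Q_T|$. On every instance, therefore,

$$\text{value}\le(T-1)b+3T\sigma+\mathbb E|Q_T|.\tag{8}$$

It remains to bound $|Q_T|$. Call the interaction with the random instance the *real game*. We generate each posterior sample by drawing, independently for each level, a uniform seed consistent with the observed labels, and fair bits for the unlabeled level-$T$ images.

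*Step 3: an ideal game.* Draw the levels as above, but postpone the vectors, tables and seeds. Level $j<T$ is *exposed* immediately after round $j+1$. Level $T$ is never exposed.

An unlabeled image of an unexposed level has reported marginal $1/2$. Its entry in each sample is a fresh fair bit, and so is its label when queried. Once it is labeled, its marginal and sample entries show that label.

To expose level $j$, draw its vectors, a true seed, and one seed for each sample shown so far, all uniformly and independently. For each such seed $(z,s)$, set the entries $\varphi_x(s)$ so that Eq. (7) reproduces the corresponding labels or sample entries already shown. If values of $s$ coincide, give priority to the true seed and then to earlier samples. Draw the remaining table entries uniformly. From then on, level $j$ behaves as in the real game.

In either game, say that level $j<T$ *fails* if one of the following occurs:

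- Two values of $s$ coincide among its true seed and its sample seeds from rounds $1,\dots,j+1$.
- For some image $x$ of level $j$, the vectors indexed by $Q_j\cup\{x\}$ are linearly dependent.

*Step 4: analysis of the ideal game.* Before round $t$, the learner's view depends on the levels only through the sets of images at levels $0,\dots,t-2$. Given these sets and the view, the remaining levels are arranged uniformly, independently across patients.

Let $t\le j\le d$. In a patient of depth $d$, at least $\mu_d^{\,d-t+1}$ images are unexposed before round $t$, and at most $\mu_d^{\,d-j}$ have level $j$. The image chosen in that round therefore has level $j$ with conditional probability at most $\mu_d^{-(j-t+1)}$. For fixed $j$, these bounds sum over all $t\le j$ and all patients to at most

$$b\eta+\frac{q_T}{\mu_T-1}\le b\eta+(1-\eta)b=b.$$

Apply Hoeffding's inequality to each pair $(t,j)$, conditioning on the exposed sets, the view and the chosen batch. The probability that the count exceeds its bound by more than $\sigma/T$ is at most $\exp(-2\sigma^2/(T^2q))=o(1)$. Hence, with probability $1-o(1)$,

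$$|Q_j|\le b+\sigma\qquad\text{for all }1\le j\le T.\tag{9}$$

The vectors of level $j<T$ are drawn after $Q_j$ is fixed. If $|Q_j|\le\rho_j-\sigma$, a union bound over $x$ shows that the second kind of failure has probability at most $2qm\,2^{-\sigma}$. This size condition holds for $j=0$, and follows from Eq. (9) for $j\ge1$. The first kind of failure has probability at most $(TN+1)^22^{-\sigma}$. Both bounds are $o(1)$. So with probability $1-o(1)$, Eq. (9) holds and no level fails.

*Step 5: comparison of the games.* An outcome lists the instance, the true seeds, all sample seeds, the level-$T$ bits shown, and the batches. We claim that every outcome without failure has the same probability in both games.

Consider a sample shown in round $t\le j+1$, where $j<T$. Let $n$ be the number of level-$j$ images, and let $Q\subseteq Q_j$ be those labeled before round $t$. Their vectors are linearly independent. For each $s$, exactly $2^{\rho_j-|Q|}$ values of $z$ are therefore consistent with their labels. Every unlabeled image of level $j$ has its vector outside their span, so its real posterior marginal is exactly $1/2$. The learner thus receives the same inputs in both games.

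Let $(z,s)$ be this sample's seed. In both games, the column $(\varphi_x(s))_x$ must reproduce the labels on $Q$. In the real game, this column and this seed contribute the probability factor

$$2^{-n}\cdot2^{-(\rho_j+\sigma-|Q|)}.$$

In the ideal game they are determined by $n-|Q|$ fresh bits and a uniform seed, which contribute

$$2^{-(n-|Q|)}\cdot2^{-(\rho_j+\sigma)}.$$

The two factors are equal. The true seed and its column contribute $2^{-n-\rho_j-\sigma}$ in both games. No column is counted twice, because the values of $s$ are distinct. All remaining choices follow identical rules in the two games. This proves the claim.

Consequently, Eq. (9) holds with probability $1-o(1)$ in the real game. Since $|Q_T|\le q$, Eq. (8) shows that the value, averaged over instances, is at most $Tb+o(q)$. Values are nonnegative, and $\mathrm{OPT}_1=q$ with probability $1-o(1)$. Some instance therefore has $\mathrm{OPT}_1=q$ and value at most $Tb+o(q)$. Dividing by $q$ proves the lemma. ∎

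It remains to show uniformity in $T$. Put $M=m^{1/T}$ and fix $\alpha\ge1$.

Suppose first that $T\ge\alpha M$. Then $T/(T+M)\ge\alpha/(\alpha+1)$. Also $\Gamma_{q,N}\le1$, as shown by the prior in which each patient has one independent fair label and all other labels are constant. The upper and lower bounds thus differ by a factor of at most $1+1/\alpha$.

Suppose next that $T<\alpha M$. Then $M^{\alpha M}\ge m$, so $M\to\infty$ as $m\to\infty$, uniformly over these $T$. Once $M\ge4$, we have for $d\le T$

$$\mu_d-1\ge\tfrac12M^{T/d}\ge\tfrac12M^{1+(T-d)/T}.$$

It follows that

$$\eta\le\frac2M\sum_{i\ge1}M^{-i/T}\le\frac{2T}{M\ln M}\le\frac{2\alpha}{\ln M}.$$

Hence $\Lambda-1=(1-o(1))M$, and Lemma 3 gives the bound $(1+o(1))\,T/(T+M)$, uniformly over these $T$. Since $\alpha$ is arbitrary, Theorem 3 follows. ∎
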